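\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\graft}{\textsc{Graft}}
\newcommand{\lang}{\mathcal{L}}
\newcommand{\vpa}{\mathcal{H}}
\newcommand{\bal}{\mathcal{I}}
\newcommand{\ty}{\mathrm{type}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\splitG}{\mathbf{split}}
\newcommand{\advise}{\mathbf{advise}}
\newcommand{\Err}{\mathrm{Err}}

\title{\graft: Polynomial-Time PAC Learning with Queries of Single-Entry
Visibly Pushdown Automata Behind Unknown Finite-State Tokenizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many programs validate their input with a finite-state tokenizer followed by a
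visibly pushdown automaton. A black-box learner sees neither the tokens nor the
stack. We show that it can learn the input language without first inferring the
tokenizer. Our algorithm, \graft, uses membership queries to PAC learn such
languages on strings of length at most $n$, under every distribution. Its time
is polynomial in $n$, the alphabet size, the accuracy parameters, and the sizes
of both machines. The tokenizer may be any finite transducer that has exactly
one run on each string and emits at most one token per character. The automaton
is deterministic and single-entry, the form that the V-Star tool learns. If
equivalence queries return uniformly random counterexamples, learning up to
length $n$ is exact and still takes polynomial time. The output is a stand-alone
recognizer rather than a grammar, and the polynomials have large degree.
\end{abstract}

\section{Introduction}

Black-box input inference asks for a description of the strings that a program
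accepts, given sample inputs and the ability to run the program. Tools such as
\textsc{Glade}~\cite{glade} and \textsc{Arvada}~\cite{arvada} approach the task
heuristically. Jia and Tan's V-Star~\cite{vstar} gave it a model that suits
formats like JSON and also admits proofs: an unknown tokenizer turns characters
into tokens, and the token sequences form a visibly pushdown language (VPL).

The hard part of this model is the tokenizer. Once it is known, the automaton
can be learned with polynomially many queries. To find it, V-Star runs a
backtracking search and imposes six conditions on the tokens: Tokenization
Consistency, Separation, Exclusivity, Unique Pairing, Token Fixed Prefix and
Suffix, and $k$-Repetition. Its guarantee is that some finite set of seed
strings makes the search succeed. No polynomial time bound is given. The
conditions also exclude ordinary notation. An absolute-value bar can open or
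close a group, and a parenthesis inside a one-character literal cannot be
repeated.

This leaves a basic question. Does hiding a VPL behind a finite-state tokenizer
make it hard to learn? We show that it does not, in the probably approximately
correct (PAC) model with membership queries. Throughout, the tokenizer is a
finite transducer with exactly one run per string and at most one token per
character. The automaton is deterministic and \emph{single-entry}, meaning that
the state entered on a call depends only on the call token. The number $N$
bounds the sizes of both machines, and $n$ bounds the length of strings. Our
contributions are the following.

\begin{enumerate}
\item \textbf{Polynomial-Time Learning.} Under any distribution on
$\Sigma^{\le n}$, \graft\ finds with probability $1-\delta$ a recognizer of
error at most $\varepsilon$. It takes expected time
$\poly(N,n,|\Sigma|,1/\varepsilon,\log(1/\delta))$, asks no equivalence queries,
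and needs none of the six conditions (Theorem~\ref{thm:pac}).

\item \textbf{Exact Learning from Random Counterexamples.} Suppose that the
teacher draws counterexamples from a fixed unknown distribution that gives every
string in $\Sigma^{\le n}$ probability at least $2^{-b}$. Then the language can
be learned exactly on $\Sigma^{\le n}$, with probability $1-\delta$, in expected
time $\poly(N,n,|\Sigma|,b,\log(1/\delta))$ (Theorem~\ref{thm:exact}).

\item \textbf{A Method That Never Recovers the Tokens.} We prove a five-term
identity for the label of a string in terms of the labels of strings grafted
from it and two similar strings. The identity holds if either of two candidate
intervals is a constituent, so the learner need not decide which one is. A
semidefinite program removes the need to recognize similar strings. Finally, we
arrange the resulting recursion so that it has only polynomially many distinct
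subproblems.
\end{enumerate}

These are results about computational complexity, and we report no experiments.
The degrees of the polynomials are far too large for practical use. The learned
recognizer runs in polynomial time without calling the program, but it is not a
grammar. We do not obtain exact learning against adversarial counterexamples.

\section{Related Work}

Angluin's $L^*$~\cite{angluin} learns finite automata from membership and
equivalence queries. For VPLs, the congruences and single-entry automata
($k$-SEVPAs) of Alur, Kumar, Madhusudan, and Viswanathan~\cite{akmv} lead to
similar learners~\cite{isberner,vstar}. Other learners go through tree
automata~\cite{barbot,dasilva} or work passively~\cite{muskardin}. These
algorithms take the call and return symbols as input.

The closest work to ours is the token-based part of V-Star~\cite[Section~5]{vstar},
from which we take the problem. Its polynomial bound for a known tagging is
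stated in the size of the minimal $k$-SEVPA, and our bounds are polynomial in
that size too. When V-Star succeeds it returns a grammar for all lengths, which
\graft\ does not. In exchange, \graft\ drops the conditions on tokens and has a
polynomial bound that includes the cost of the unknown tokenizer. We know of no
earlier bound of this kind. Recent tools for larger
languages~\cite{xvada,li} are evaluated empirically. Pushdown automata whose
stack actions are dictated by a transducer were studied as a language class by
Kutrib, Malcher, and Wendlandt~\cite{kutrib}.

Distributional learning also exchanges substrings between examples.
Clark~\cite{clark} learns grammars in which the strings of a nonterminal are
interchangeable in every context. Behind a tokenizer, a substring may be
tokenized differently in different contexts, so this form of substitution is not
available. Kuriyama~\cite{kuriyama} refines substitution by a finite monoid,
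which is given to the learner. Kanazawa and Yoshinaka~\cite{ky} reach broader
classes of grammars, with identification in the limit as the criterion.

Two hardness results delimit our setting. Under cryptographic assumptions,
deterministic finite automata cannot be PAC learned in polynomial time without
membership queries~\cite{kv}, and nondeterministic ones cannot be so learned
even with them~\cite{ak}. Both results allow any efficiently evaluable
hypothesis. Hence we can neither drop the queries nor admit arbitrary
nondeterministic automata.

Several ingredients of our proof are borrowed. Balanced constituents go back to
Lewis, Stearns, and Hartmanis~\cite{lsh}. Keeping both the size and the boundary
of a subproblem under control is familiar from balancing tree
decompositions~\cite{bh}. We also use Lov\'asz's theta
relaxation~\cite{lovasz,gls}, leave-one-out prediction~\cite{hlw},
boosting~\cite{freund}, and Occam's razor~\cite{behw}. Random counterexamples
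were studied by Angluin and Dohrn~\cite{ad}. Our passage from
Theorem~\ref{thm:fit} to Theorem~\ref{thm:exact} follows the voting idea of
G{\l}uch and Urbanke~\cite{gu}.

\section{Background}

\subsection{Grammar Inference}

Let $\lang\subseteq\Sigma^*$ be the unknown language and $\chi_\lang$ its
$0/1$ indicator. A \emph{membership query} returns $\chi_\lang(s)$ for a string
$s$ of the learner's choice. A \emph{recognizer} is a deterministic program from
$\Sigma^{\le n}$ to $\{0,1\}$ that makes no queries. In PAC
learning~\cite{valiant}, the learner also receives independent samples from an
unknown distribution $D$ on $\Sigma^{\le n}$. The \emph{error} of a recognizer
$h$ is $\Pr_{s\sim D}[h(s)\ne\chi_\lang(s)]$. The following union bound is
standard.

\begin{lemma}[Occam's Razor~\cite{behw}]\label{lem:occam}
Draw at least $(\lambda+1+\ln(1/\delta))/\varepsilon$ samples from $D$. With
probability at least $1-\delta$, every recognizer that is described by at most
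$\lambda$ bits and is correct on the samples has error at most $\varepsilon$.
\end{lemma}

\subsection{Visibly Pushdown Automata}

Let $H$ be a finite set of tokens, partitioned into calls, returns, and plain
tokens. Calls and returns are matched like parentheses of a single kind. The
\emph{shape} of a token string is the pair $(r,c)$ that counts its unmatched
returns and unmatched calls. The string is \emph{well-matched} if its shape is
$(0,0)$.

A deterministic visibly pushdown automaton (VPA)~\cite{am} has a finite state
set $Q$, an initial state, final states, and total transition functions. On a
call it pushes one symbol, on a return it reads and pops one symbol, and on a
plain token it leaves the stack alone. Only returns read the stack. The VPA
accepts a token string if the string is well-matched and leads to a final state.

We call the VPA \emph{single-entry} if every transition on a call $a$ leads to
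the same state $\mathrm{entry}(a)$. The pushed symbol may depend on $a$ and on
the previous state. Every $k$-SEVPA is single-entry, and every VPL of
well-matched strings has a $k$-SEVPA, although it can be exponentially larger
than an unrestricted VPA~\cite{akmv}.

\subsection{Cliques and Independent Sets}

Write $\omega(G)$ for the size of a largest clique of a graph $G$, and
$x(I)=\sum_{i\in I}x_i$.

\begin{theorem}[Lov\'asz; Gr\"otschel, Lov\'asz, and Schrijver]\label{thm:theta}
A deterministic polynomial-time algorithm, given a graph $G$ on a vertex set
$V$, returns a rational vector $x\in[0,1]^V$ such that $x(V)\ge\omega(G)/2$ and
$x(I)\le1$ for every independent set $I$.
\end{theorem}

This is the form in which we use \cite[Section~9.3]{gls}. The theta body of the
complement of $G$ contains the indicator vectors of the cliques of $G$, and its
points satisfy $x\ge0$ and $x(I)\le1$. Linear functions can be optimized over it
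to any precision in polynomial time. The factor $2$ leaves room to clip and
rescale an approximate optimum.

\section{\graft\ for a Single String}\label{sec:single}

We develop the algorithm in two steps. This section reduces the label of one
string to the labels of strings that share only part of it. The next section
iterates the reduction until no queries are left.

Section~\ref{sec:problem} states the problem. Section~\ref{sec:identity} proves
the identity behind the reduction, whose hypotheses refer to the hidden
machines. Section~\ref{sec:advisers} shows how to use the identity without being
able to test those hypotheses.

\subsection{Problem Statement}\label{sec:problem}

\begin{definition}[Finite-State Tokenizer]
A \emph{tokenizer} $\tau$ has a finite state set $P$, sets of initial and final
states, and transitions in $P\times\Sigma\times(H\cup\{\epsilon\})\times P$.
Every string $s\in\Sigma^*$ must have exactly one run from an initial state to a
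final state. The tokens emitted along this run form $\tau(s)$.
\end{definition}

A deterministic scanner that emits at most one token per character is a
tokenizer. Nondeterminism also permits lookahead, even of unbounded length,
because a run can guess a regular property of the remaining input and verify it
later. One character of lookahead multiplies the number of states by at most
$|\Sigma|+1$, while general lookahead can cost exponentially more. A lexical
error is modeled by a token that makes the VPA reject.

The target is
\[
\lang=\{s\in\Sigma^*\mid \vpa\text{ accepts }\tau(s)\},
\]
where $\tau$ is a tokenizer and $\vpa$ is a deterministic single-entry VPA. We
call $\lang$ a \emph{token-based VPL of size $N$} if $|P|,|H|,|Q|\le N$. The
learner knows $\Sigma$, $N$, and $n\ge1$. It knows nothing else about $\tau$,
$H$, or $\vpa$.

\paragraph{Running example.}
Consider sums with absolute values:
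\[
S\to T \;\text{ or }\; T\,\texttt{+}\,S,\qquad
T\to\texttt{x} \;\text{ or }\; \texttt{|}\,S\,\texttt{|}.
\]
A two-state tokenizer remembers whether an operand is expected. It reads a bar
as a call if one is, and as a return otherwise. In \texttt{||x|+x|}, positions
$1$ and $2$ are calls and positions $4$ and $7$ are returns. The two tokens have
the same spelling, so Separation fails.

\paragraph{Padding.}
Let $\Delta=\Sigma\cup\{\sharp\}$ for a new blank symbol $\sharp$. We pad
strings with blanks to length $n$, and call the elements of $\Delta^n$
\emph{words}. For any word $u$, its \emph{label} $f(u)$ is the value of
$\chi_\lang$ on $u$ with all blanks erased. One membership query computes it.
Adding a loop $(p,\sharp,\epsilon,p)$ at each state of $\tau$ keeps runs unique.
We write $o_i(u)\in H\cup\{\epsilon\}$ for the output at position $i$, and
$[n]=\{1,\dots,n\}$. Intervals of $[n]$ are nonempty. For $X\subseteq[n]$, the
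\emph{graft} $u[X\gets v]$ is the word that agrees with $v$ on $X$ and with $u$
elsewhere.

\subsection{The Grafting Identity}\label{sec:identity}

\begin{definition}[Constituents and Types]\label{def:constituent}
Let $u$ be a word and $A=[i,j]$ an interval. We call $A$ a \emph{constituent} of
$u$ in the following three cases.
\begin{enumerate}
\item[(a)] $\tau(u)$ is not well-matched. Here $\ty_A(u)=\bot$.
\item[(b)] $\tau(u)$ is well-matched, $i=1$, and $o_1(u)\cdots o_j(u)$ is
well-matched. Here $\ty_A(u)$ is the state that $\vpa$ reaches on this prefix.
\item[(c)] $\tau(u)$ is well-matched, $o_i(u)$ is a call $a$, and
$o_{i+1}(u)\cdots o_j(u)$ is well-matched. Here $\ty_A(u)=(a,q)$, where $q$ is
the state that $\vpa$ reaches on the latter string from $\mathrm{entry}(a)$.
\end{enumerate}
\end{definition}

Each case has at most $N^2$ types. In the running example, $[1,7]$ falls under
case~(b), while $[1,4]$ and $[2,3]$ fall under case~(c).

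For a set $Z\subseteq[n]$ of \emph{marked} positions, let $\bal(Z)$ be the set of
intervals $A$ with
\[
|Z|/9\le|A\cap Z|\le|Z|/3 .
\]
The next three lemmas are proved in Appendix~\ref{app:single}.

\begin{lemma}[Balanced Constituents]\label{lem:balanced}
If $|Z|\ge9$, then every word has a constituent in $\bal(Z)$.
\end{lemma}

Grafting can change the tokenization of a whole word. We rule this out by fixing
a small amount of information. Two intervals $A$ and $B$ cut $[n]$, at their
boundaries, into at most five intervals, which we call \emph{cells}.

\begin{definition}[Profiles]
The $(A,B)$-\emph{profile} of a word records the tokenizer state at each
boundary between cells. For each cell $[i,j]$, it also records whether $o_i$ is
a call, a return, or neither, and the shape of $o_{i+1}\cdots o_j$.
\end{definition}

For fixed $A$ and $B$ there are at most $N^4(3n^2)^5$ profiles.

\begin{lemma}[Grafting Preserves Profiles]\label{lem:profile}
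Fix $A$ and $B$.
\begin{enumerate}
\item Suppose that a word $w$ copies each cell from some word with profile
$\pi$. Then $w$ has profile $\pi$, and on each cell it has the outputs of the
word it copies.
\item The profile of a word determines whether $A$ is a constituent of it, and
under which case. The same holds for $B$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Substitution]\label{lem:subst}
Let $u$ and $v$ have the same $(A,B)$-profile, with $A$ a constituent.
\begin{enumerate}
\item If $u$ and $v$ agree on $A$, then $\ty_A(u)=\ty_A(v)$.
\item If $u$ and $v$ agree outside $A$ and $\ty_A(u)=\ty_A(v)$, then
$f(u)=f(v)$.
\end{enumerate}
\end{lemma}

Substitution lets us replace a constituent by a stored one of the same type.
The learner, however, cannot tell which intervals are constituents. If grafting
at $A$ and grafting at $B$ give different labels, it needs a way to arbitrate.
For words $x,y,z$, define
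\begin{align*}
E_{A,B}(x,y,z)={}& f(x[A\gets z])+f(x[B\gets z])+f(x[A\cup B\gets y])\\
&-f(x[A\gets z,\;B\setminus A\gets y])-f(x[B\gets z,\;A\setminus B\gets y]).
\end{align*}
This expression is symmetric in $A$ and $B$.

\begin{proposition}[Grafting Identity]\label{prop:identity}
Let $x,y,z$ have the same $(A,B)$-profile, with $A$ a constituent. Suppose that
\[
\ty_A(x)=\ty_A(y)=\ty_A(z)
\quad\text{and}\quad
\ty_A(x[B\gets z])=\ty_A(y[B\gets z]).
\]
Then $E_{A,B}(x,y,z)=f(x)$. The same conclusion holds if the hypotheses hold
with $A$ and $B$ exchanged.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:profile}, all the words involved have the same profile and
have $A$ as a constituent. We apply Lemma~\ref{lem:subst} three times.

The word in the first term agrees with $x$ outside $A$ and with $z$ on $A$. So
the first term equals $f(x)$.

The words in the third and fourth terms agree outside $A$. On $A$ they agree
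with $y$ and with $z$, respectively. So these terms cancel.

The words in the second and fifth terms also agree outside $A$. On $A$ they
agree with $x[B\gets z]$ and with $y[B\gets z]$, respectively. So these terms
cancel too. The last statement follows by symmetry.
\end{proof}

\subsection{Prediction Without Knowing Types}\label{sec:advisers}

In a large sample, many triples satisfy the hypotheses of
Proposition~\ref{prop:identity}. They may still be a small minority, and the
other triples can give wrong values, so a majority vote over triples does not
work. We use instead the way the good triples are arranged. They form cliques
among positive words and independent sets among negative words. The following
lemma tells these apart without finding them.

\begin{lemma}[Splitting a Graph]\label{lem:split}
A deterministic polynomial-time function $\splitG$ assigns a bit to each vertex
of a graph with $v\ge1$ vertices, such that every clique has at most $2\sqrt v$
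vertices with bit $0$, and every independent set has at most $2\sqrt v$ vertices
with bit $1$.
\end{lemma}

\begin{proof}
Start with the zero vector $y$ on the vertices. In each round, let
$U=\{i\mid y_i<1\}$. Apply Theorem~\ref{thm:theta} to the subgraph induced by
$U$, and extend the resulting vector $x$ by zeros. If $x(U)\ge\sqrt v$, add $x$
to $y$ and continue. Otherwise stop, giving bit $0$ to the vertices in $U$ and
bit $1$ to the others.

Every coordinate of $y$ stays below $2$, so there are at most $2\sqrt v$
additions. An independent set $I$ therefore has $y(I)\le2\sqrt v$, and at most
that many of its vertices get bit $1$. At the end, each clique within $U$ has
size at most $2x(U)<2\sqrt v$.
\end{proof}

Fix the parameters
\[
K=2N^6(3n^2)^5,\qquad m=(16Kn^4)^2,\qquad M=(32N^2m^2n^4)^2 .
\]

\begin{definition}[Advisers]
An \emph{adviser} consists of a set $O\subseteq[M]$ of size $m$, an index
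$t\in O$, and a \emph{stored word} $u_j$ for each $j\in[M]\setminus\{t\}$. An
\emph{instance} is a pair $(u,Z)$ of a word and a set $Z\subseteq[n]$ with
$|Z|\ge9$. The adviser answers an instance by Algorithm~\ref{alg:advise}, and is
\emph{correct} if its answer is $f(u)$.
\end{definition}

\begin{algorithm}[t]
\caption{The $\advise$ function.}\label{alg:advise}
\KwIn{An adviser $(O,t,(u_j)_{j\ne t})$ and an instance $(u,Z)$.}
\KwOut{A prediction of $f(u)$.}
$u_t\gets u$\;
\ForEach{$A,B\in\bal(Z)$}{
  \ForEach{$k\in[M]$}{
    Let $G_k$ be the graph on $[M]\setminus\{k\}$ that joins $j\ne l$ when
    $E_{A,B}(u_j,u_l,u_k)=E_{A,B}(u_l,u_j,u_k)=1$\;
    $e_k\gets\splitG(G_k)$\;
  }
  Let $G$ be the graph on $O$ that joins $j\ne k$ when $e_k(j)=e_j(k)=1$\;
  $p_{A,B}\gets$ the bit that $\splitG(G)$ assigns to $t$\;
}
\Return{$1$ if some $A\in\bal(Z)$ has $p_{A,B}=1$ for all $B\in\bal(Z)$, and
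$0$ otherwise}\;
\end{algorithm}

\begin{proposition}[Leaving One Word Out]\label{prop:loo}
Fix any instances $(u_1,Z_1),\dots,(u_M,Z_M)$. Choose $O$ uniformly among the
$m$-element subsets of $[M]$, and $t$ uniformly in $O$. With probability at
least $3/4$, the adviser $(O,t,(u_j)_{j\ne t})$ is correct on $(u_t,Z_t)$.
\end{proposition}

\begin{proof}
The body of the outer loop defines $p_{A,B}$ for any two intervals, whether or
not they lie in $\bal(Z_t)$. Fix such a pair. Call an index $j$ \emph{active} if
$A$ or $B$ is a constituent of $u_j$. For an active index, put $(C,C')=(A,B)$ if
$A$ is a constituent, and $(C,C')=(B,A)$ otherwise. By Lemma~\ref{lem:profile},
this choice depends only on the profile. Group the active indices into
\emph{classes} according to the profile of $u_j$, the value $\ty_C(u_j)$, and
the label $f(u_j)$. There are at most $K$ classes.

\emph{The inner graphs.} Fix an active index $k$. Divide the other indices $j$
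of its class into at most $N^2$ subclasses according to
$\ty_C(u_j[C'\gets u_k])$. If $j$ and $l$ lie in one subclass, then
Proposition~\ref{prop:identity} gives $E_{A,B}(u_j,u_l,u_k)=f(u_j)=f(u_k)$. So
each subclass is a clique of $G_k$ if $f(u_k)=1$, and an independent set if
$f(u_k)=0$.

Call an ordered pair $(j,k)$ \emph{bad} if $j\ne k$ lie in one class and
$e_k(j)\ne f(u_k)$. By Lemma~\ref{lem:split}, each $k$ has at most $2N^2\sqrt M$
bad pairs $(j,k)$. The bad pairs do not depend on $O$ or $t$. Hence $O$ contains
a bad pair with probability at most
\[
m^2\cdot\frac{2N^2\sqrt M}{M-1}\le\frac{4N^2m^2}{\sqrt M}=\frac1{8n^4}.
\]

\emph{The outer graph.} Suppose that $O$ contains no bad pair. Then each class
meets $O$ in a clique of $G$ if its label is $1$, and in an independent set if
its label is $0$. By Lemma~\ref{lem:split}, at most $2K\sqrt m$ active indices
in $O$ receive a bit different from their label. The graph $G$ does not depend
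on $t$. So $t$ is one of these indices with probability at most
$2K/\sqrt m=1/(8n^4)$.

\emph{The answer.} There are at most $n^4$ pairs of intervals. Thus, with
probability at least $3/4$, we have $p_{A,B}=f(u_t)$ whenever $A$ or $B$ is a
constituent of $u_t$. Assume this event. Lemma~\ref{lem:balanced} gives a
constituent $A^*\in\bal(Z_t)$ of $u_t$. If $f(u_t)=1$, then $p_{A^*,B}=1$ for
all $B$, and the answer is $1$. If $f(u_t)=0$, then $p_{A,A^*}=0$ for all $A$,
and the answer is $0$.
\end{proof}

A \emph{committee} is a list of $T=12\lceil n\log_2(2|\Delta|)\rceil$ advisers.
It answers $1$ if more than half of them do. Boosting turns
Proposition~\ref{prop:loo} into the following statement, which is proved in
Appendix~\ref{app:single}.

\begin{proposition}[Training a Committee]\label{prop:committee}
Given a nonempty set $W$ of instances and membership queries, one can find a
committee that is correct on every instance in $W$, in expected time
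$\poly(N,n,|\Sigma|,|W|)$.
\end{proposition}

A committee stores fewer than $TM$ words, however large $W$ is. We also need to
know which labels it reads.

\begin{lemma}[Form of the Queries]\label{lem:queries}
On an instance $(u,Z)$, a committee computes its answer in polynomial time from
$Z$ and the labels of a list of words. Each word in the list follows a recipe
that depends only on the committee and on $Z$. The recipe cuts $[n]$ into at
most five cells. It copies $u$ on a union $X$ of cells with
$|X\cap Z|\le\frac89|Z|$, and it copies a stored word on each other cell.
\end{lemma}

\begin{proof}
The list consists of the five words in each expression
$E_{A,B}(u_j,u_l,u_k)$, where $A,B\in\bal(Z)$ and $j,l,k$ are distinct. So $u$
fills at most one of the three arguments. If it fills the first, then $X$ avoids
$A$ or avoids $B$, and misses at least $|Z|/9$ marks. If it fills the second or
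the third, then $X\subseteq A\cup B$, which has at most $2|Z|/3$ marks.
Otherwise $X$ is empty.
\end{proof}

\section{\graft\ for a Token-Based VPL}\label{sec:language}

\subsection{Removing the Queries}

A committee still needs labels that depend on its input. Each of them depends on
a smaller part of the input, so we can predict them in turn, and after
$O(\log n)$ rounds only a few input positions remain. Done directly, this
recursion branches polynomially at every level and has quasi-polynomial size.

To make it polynomial, we describe each subproblem by the sources of its
letters and keep these descriptions short. Whenever a subproblem consists of too
many pieces, we apply a committee with the marks placed where the pieces meet.
This removes a constant fraction of those places and adds only four.

\begin{definition}[Templates]
A \emph{template} $\theta$ assigns to each position $i\in[n]$ a source
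$\theta(i)$, which is either a stored word or the symbol $\star$. For a word
$w$, the word $\theta\langle w\rangle$ has at position $i$ the $i$-th letter of
$w$ if $\theta(i)=\star$, and the $i$-th letter of $\theta(i)$ otherwise. A
\emph{hole} is a position with source $\star$. A \emph{seam} is a position
$i\ge2$ with $\theta(i)\ne\theta(i-1)$. A template with at most eight holes is a
\emph{leaf}. For any other template, put
\[
Z_\theta=\begin{cases}
\text{the set of seams of }\theta&\text{if $\theta$ has more than $68$ seams},\\
\text{the set of holes of }\theta&\text{otherwise}.
\end{cases}
\]
\end{definition}

In both cases $|Z_\theta|\ge9$. Given a committee, each recipe of
Lemma~\ref{lem:queries} for $Z_\theta$ defines a \emph{child} $\theta'$ of
$\theta$. The child agrees with $\theta$ on $X$, and on each other cell it has
the prescribed stored word as its source. Thus, for every $w$, the committee
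answers $(\theta\langle w\rangle,Z_\theta)$ from the labels
$f(\theta'\langle w\rangle)$ of the children. The children do not depend on $w$.

A stored word may itself have been produced by grafting many pieces. We store it
in full and count it as a single source. This is what allows the number of seams
to fall.

\begin{algorithm}[t]
\caption{The \graft\ algorithm.}\label{alg:graft}
\KwIn{Membership queries, bounds $N$ and $n$, and a nonempty set
$S\subseteq\Sigma^{\le n}$, padded to length $n$.}
\KwOut{The description of a recognizer.}
$\Theta_0\gets\{\text{the template with source $\star$ everywhere}\}$;
$\ell\gets0$\;
\While{$\Theta_\ell$ contains a template that is not a leaf}{
  $W_\ell\gets\{(\theta\langle w\rangle,Z_\theta)\mid w\in S,\
  \theta\in\Theta_\ell\text{ not a leaf}\}$\;
  Train one committee $\mathcal C_\ell$ on $W_\ell$ by
  Proposition~\ref{prop:committee}\;
  $\Theta_{\ell+1}\gets$ the set of all children, under $\mathcal C_\ell$, of
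  the non-leaves of $\Theta_\ell$\;
  $\ell\gets\ell+1$\;
}
\ForEach{leaf $\theta$ at any level}{
  Tabulate $f(\theta\langle w\rangle)$ for all fillings of the holes, using
  membership queries\;
}
\Return{the sets $\Theta_\ell$, the committees, and the tables}\;
\end{algorithm}

Algorithm~\ref{alg:graft} builds the recursion level by level, with one
committee serving all templates of a level. The resulting recognizer works as
follows. It pads its input to a word $w$ and computes a bit for each template,
from the last level to the first. For a leaf, it looks up the letters of $w$ at
the holes in the table. For a non-leaf $\theta\in\Theta_\ell$, it runs
$\mathcal C_\ell$ with marks $Z_\theta$, using the bits of the children in place
of labels. It returns the bit at level $0$.

\begin{lemma}[Few Templates]\label{lem:few}
Let $d=2\lceil\log_{9/8}n\rceil$. Algorithm~\ref{alg:graft} trains at most $d$
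committees, every template has at most $72$ seams, and
$|\Theta_\ell|\le(n(dTM+1))^{73}$ for every $\ell$.
\end{lemma}

\begin{proof}
Let $\theta'$ be the child of $\theta$ given by a recipe with set $X$. The holes
of $\theta'$ are the holes of $\theta$ that lie in $X$. A seam of $\theta'$ is
either a seam of $\theta$ that lies in $X$, or the start of a cell other than
the first. There are at most four positions of the second kind.

Call the passage from $\theta$ to $\theta'$ a hole step or a seam step,
according to the choice of $Z_\theta$. The initial template has no seams. A hole
step starts from at most $68$ seams and produces at most $72$. A seam step that
starts from at most $72$ seams produces at most $\frac89\cdot72+4=68$. By
induction, no template has more than $72$ seams. Moreover, every seam step
directly follows a hole step.

A hole step multiplies the number of holes by at most $8/9$, and a seam step
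adds no holes. So a chain of children has at most $\lceil\log_{9/8}n\rceil$ hole
steps, and at most $d$ steps in all. Hence there are at most $d$ committees and
at most $dTM$ stored words. Finally, a template consists of at most $73$
intervals of constant source. It is determined by a list of $73$ pairs, with
repetitions allowed, each giving a right endpoint and a source.
\end{proof}

\begin{theorem}[Fitting Any Sample]\label{thm:fit}
Let $\lang$ be a token-based VPL of size $N$, as defined in
Section~\ref{sec:problem}. For every nonempty $S\subseteq\Sigma^{\le n}$,
Algorithm~\ref{alg:graft} runs in expected time $\poly(N,n,|\Sigma|,|S|)$ and
returns a recognizer that agrees with $\chi_\lang$ on $S$. The description
length and running time of the recognizer are at most
$\lambda=\poly(N,n,|\Sigma|)$, a bound that does not depend on $S$.
\end{theorem}

\begin{proof}
Fix $w\in S$. We show by downward induction on $\ell$ that the bit computed for
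$\theta\in\Theta_\ell$ is $f(\theta\langle w\rangle)$. For a leaf, this is the
table entry. For a non-leaf, the children supply the true labels by induction.
The instance $(\theta\langle w\rangle,Z_\theta)$ belongs to $W_\ell$, so
$\mathcal C_\ell$ answers it correctly. At level $0$ we obtain $f(w)$.

By Lemma~\ref{lem:few}, the numbers of committees and templates are polynomial
in $N$, $n$, and $|\Sigma|$. Each table has at most $|\Delta|^8$ entries, and a
committee runs in polynomial time on any supplied bits. This gives $\lambda$.
The training time follows from Proposition~\ref{prop:committee}, since
$|W_\ell|\le|S|\,|\Theta_\ell|$.
\end{proof}

\subsection{Learning Under Any Distribution}

\begin{theorem}[Polynomial-Time PAC Learning]\label{thm:pac}
Let $\lang$ be a token-based VPL of size $N$, and let $D$ be any distribution on
$\Sigma^{\le n}$. Given $N$, $n$, $\varepsilon$, $\delta$, samples from $D$, and
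membership queries, one can compute a recognizer whose error is at most
$\varepsilon$ with probability at least $1-\delta$. The expected time is
$\poly(N,n,|\Sigma|,1/\varepsilon,\log(1/\delta))$, and the recognizer runs in
time $\poly(N,n,|\Sigma|)$.
\end{theorem}

\begin{proof}
Draw $\lceil(\lambda+1+\ln(1/\delta))/\varepsilon\rceil$ samples and apply
Theorem~\ref{thm:fit} to them. Lemma~\ref{lem:occam} bounds the error.
\end{proof}

The freedom to choose $D$ matters in input inference, where uniformly random
strings are almost never valid. Suppose that we have a source of valid seed
strings and any fixed generator of test strings, for example one that mutates
seeds. Apply Theorem~\ref{thm:pac} to their equal mixture with accuracy
$\varepsilon/2$. With probability $1-\delta$, the recognizer has recall at least
$1-\varepsilon$ on fresh seeds and error at most $\varepsilon$ on fresh test
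strings.

\subsection{Exact Learning from Random Counterexamples}

Let $D$ give positive probability to every string in $\Sigma^{\le n}$. A
\emph{$D$-random equivalence query} submits a recognizer $g$. If $g$ agrees with
$\chi_\lang$ on $\Sigma^{\le n}$, the teacher says so. Otherwise the teacher
returns a fresh sample from $D$ conditioned on $g(s)\ne\chi_\lang(s)$. The
learner need not know $D$.

\begin{theorem}[Exact Learning]\label{thm:exact}
Let $\lang$ be a token-based VPL of size $N$. Suppose that $D(s)\ge2^{-b}$ for
all $s\in\Sigma^{\le n}$, where $b$ is a positive integer. Given $N$, $n$, $b$,
$\delta$, membership queries, and $D$-random equivalence queries, one can
compute a recognizer that, with probability at least $1-\delta$, agrees with
$\chi_\lang$ on all of $\Sigma^{\le n}$. The expected time is
$\poly(N,n,|\Sigma|,b,\log(1/\delta))$. Every recognizer submitted or returned
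has description length and running time $\poly(N,n,|\Sigma|,b)$.
\end{theorem}

The proof is in Appendix~\ref{app:language}. For uniformly random
counterexamples one can take $b=\lceil n\log_2|\Delta|\rceil$.

\section{Future Work}

The main open question is exact learning against adversarial counterexamples.
Proposition~\ref{prop:loo} predicts a randomly chosen word from the others. It
says nothing about predicting each word from its predecessors in an order chosen
by an adversary.

A second question concerns deterministic VPAs that are not single-entry. They
define no additional languages, but they can be much smaller. For them, the type
of a constituent would have to record its effect on every possible entry state,
and the number of types may be exponential.

Our bounds also leave much room for practical improvement. The grafting identity
costs only five queries, so it may be useful as a test inside heuristic tools
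without the rest of the construction. It would also be valuable to know when a
grammar, valid for all lengths, can be extracted from the recognizer.

\section{Conclusions}

An unknown finite-state tokenizer does not prevent efficient learning of a
single-entry visibly pushdown automaton's input language. For strings up to a
given length, samples and membership queries suffice for polynomial-time PAC
learning under every distribution, and uniformly random counterexamples suffice
for exact learning. The learner produces a recognizer without ever deciding
where a token begins or which tokens are calls and returns.

\appendix

\section{Proofs for Section~\ref{sec:single}}\label{app:single}

\begin{proof}[Proof of Lemma~\ref{lem:balanced}]
Let $u$ be a word and $z=|Z|$. If $\tau(u)$ is not well-matched, then every
interval is a constituent, and we take one with exactly $\lfloor z/3\rfloor$
marks.

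Otherwise $[1,n]$ is a constituent. Let $[i,j]$ be a shortest constituent with
more than $z/3$ marks. It has at least four marks, so $j>i$. The output $o_j(u)$
ends a well-matched string, and hence is not a call.

If $o_j(u)$ is not a return, then $[i,j-1]$ is a constituent. If it is a return,
let $k$ be the position of its matching call. We have $k\ge i$, and $k>i$ in
case~(c). Then $[k,j-1]$ is a constituent under case~(c), and $[i,k-1]$ is
either empty or a constituent under the same case as $[i,j]$.

In both situations, at most two shorter constituents cover $[i,j-1]$. One of
them has more than $(z/3-1)/2$ marks, which is at least $z/9$ because $z\ge9$.
By the choice of $[i,j]$, it has at most $z/3$ marks.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:profile}]
For (1), take on each cell the corresponding part of the run of the copied word.
These parts fit together, because the profile fixes the states at the boundaries
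between cells. The first part starts in an initial state and the last ends in a
final state. So they form a run on $w$, and this is the only run on $w$. The
claims about outputs and the profile follow.

For (2), the concatenation of strings with shapes $(r,c)$ and $(r',c')$ has
shape
\[
\bigl(r+\max(0,r'-c),\;c'+\max(0,c-r')\bigr).
\]
Hence the profile determines the shape of the output on any union of consecutive
cells, both with and without its first position. It also determines whether that
first position emits a call. Each of $[1,n]$, $A$, and $B$ is such a union, and
the cases of Definition~\ref{def:constituent} depend on the word only through
this information.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:subst}]
If $u$ and $v$ agree on a cell, then $u$ can be viewed as a word that copies
this cell from $v$ and all other cells from $u$. By Lemma~\ref{lem:profile}(1),
$u$ and $v$ have the same outputs on the cell. By Lemma~\ref{lem:profile}(2),
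$A$ falls under the same case for both words. This proves (1).

For (2), the same observation gives $\tau(u)=\alpha\xi\beta$ and
$\tau(v)=\alpha\xi'\beta$, where $\xi$ and $\xi'$ are the outputs on $A$. In
case~(a), both words are rejected. In cases~(b) and~(c), both token strings are
well-matched, and it suffices to show that $\alpha\xi$ and $\alpha\xi'$ lead to
the same state and stack.

In case~(b), $\alpha$ is empty, and both prefixes lead to the state given by the
type with an empty stack. In case~(c), let the common type be $(a,q)$. After
$\alpha$, both runs read $a$, push the same symbol, and enter
$\mathrm{entry}(a)$. The remainders of $\xi$ and $\xi'$ are well-matched. They
neither read nor change the stack present at that point, and both lead to $q$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:committee}]
Let $\rho$ be any distribution on $W$. Choose $O$ and $t$ as in
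Proposition~\ref{prop:loo}, and take the stored words from $M-1$ independent
samples of $\rho$. Draw a test instance independently from $\rho$ and place it
at index $t$. The resulting $M$ instances are independent samples of $\rho$, and
they are independent of $(O,t)$. Conditioning on them and applying
Proposition~\ref{prop:loo} shows that the adviser has expected $\rho$-error at
most $1/4$. By Markov's inequality, its error is at most $1/3$ with probability
at least $1/4$. We can compute this error exactly with membership queries. So
repeated trials find an adviser of error at most $1/3$, using at most four
trials in expectation.

Give each instance in $W$ weight $1$. In each of $T$ rounds, find such an
adviser for the distribution proportional to the weights, and halve the weight
of every instance on which it is correct. Each round multiplies the total weight
by at most $\frac13+\frac12\cdot\frac23=\frac23$.

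An instance on which at most half of the advisers are correct ends with weight
at least $2^{-T/2}$. This would imply $2^{-T/2}\le(2/3)^T|W|$, that is,
$|W|\ge(9/8)^{T/2}$. But
\[
|W|\le(2|\Delta|)^n\le2^{T/12}<(9/8)^{T/2},
\]
since $(9/8)^6>2$. Hence a strict majority is correct on every instance. The
weights have $O(T)$ bits, and each trial takes expected time
$\poly(N,n,|\Sigma|,|W|)$.
\end{proof}

\section{Proofs for Section~\ref{sec:language}}\label{app:language}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Put $J=b+2$. We maintain a counter $v:\Sigma^{\le n}\to\{-J,\dots,J\}$, which is
initially zero. Each round produces a recognizer $h$ and replaces $v(s)$ by
$v(s)+2h(s)-1$, clipped to $[-J,J]$. The counter is represented by the list of
these recognizers. Let $g(s)=1$ exactly when $v(s)>0$, and let $\Err$ be the set
of strings on which $g$ is wrong. For $0\le i\le J$, put
$X_i=\{s\mid|v(s)|=i\}$, and let $g_i$ be $g$ with its answers reversed on
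$X_i$. The set on which $g_i$ is wrong is the symmetric difference
$\Err\,\triangle\,X_i$.

\emph{One round.} Submit each of $g,g_0,\dots,g_J$ to the teacher $q$ times. If
the teacher accepts one of them, return it. Otherwise let $h$ be the recognizer
that Theorem~\ref{thm:fit} fits to all counterexamples of this round. We run at
most $R=8(J+1)b+1$ rounds, returning $g$ if none is accepted, and we take
\[
q=\Bigl\lceil18\bigl(\lambda+1+\ln(R(J+2)/\delta)\bigr)\Bigr\rceil .
\]
By Lemma~\ref{lem:occam} and a union bound, with probability at least
$1-\delta$ the recognizer $h$ of every round has error at most $1/18$ under each
of the $J+2$ conditional distributions sampled in that round. Assume this event.

\emph{Weighted error.} Define the margin $\mu(s)=v(s)(2\chi_\lang(s)-1)$ and
the weight $\psi(s)=\min(1,2^{-\mu(s)})$. On $\Err$ we have $\mu\le0$, and
elsewhere $\mu=|v|$. The total weight is therefore
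\[
\Psi=\sum_sD(s)\psi(s)=D(\Err)+\sum_{i=0}^J2^{-i}D(X_i\setminus\Err).
\]
Since $X_i\setminus\Err\subseteq\Err\,\triangle\,X_i$, the strings on which $h$
is wrong contribute at most
\[
\frac1{18}D(\Err)+\frac1{18}\sum_{i=0}^J2^{-i}
\bigl(D(X_i\setminus\Err)+D(\Err)\bigr)\le\frac\Psi6 .
\]

\emph{Progress.} Let $\varphi(\mu)=2^{-\mu}$ for $\mu\ge0$ and
$\varphi(\mu)=1-\mu$ for $\mu\le0$, and put $\Phi=\sum_sD(s)\varphi(\mu(s))$.
Then $\Psi\le\Phi\le(J+1)\Psi$, and initially $\Phi=1$. A wrong vote at $s$
raises $\varphi(\mu(s))$ by at most $\psi(s)$. A correct vote lowers it by at
least $\psi(s)/2$, except when $\mu(s)=J$, in which case it does not change and
$\psi(s)/2=2^{-J-1}$. So a round changes $\Phi$ by at most
\[
-\frac12\cdot\frac{5\Psi}6+\frac\Psi6+2^{-J-1}=-\frac\Psi4+\frac{2^{-b}}8 .
\]
While $\Err$ is nonempty we have $\Psi\ge2^{-b}$. The change is then at most
$-\Psi/8\le-\Phi/(8(J+1))$. After $R-1$ rounds without acceptance, we would have
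$\Phi\le e^{-b}<2^{-b}$. This forces $\Err$ to be empty, so the teacher accepts
$g$ in round $R$.

Every submitted recognizer is computed from at most $R$ recognizers of size and
running time at most $\lambda$. Each round fits at most $q(J+2)$ strings. The
stated bounds follow from Theorem~\ref{thm:fit}.
\end{proof}

\end{document}
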